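# The optimal number of rows of the block subsampled randomized Hadamard transform

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many rows a block subsampled randomized Hadamard transform (block SRHT) needs to be an oblivious subspace embedding. For block size $r$, subspace dimension $d$, distortion $\varepsilon$ and failure probability $\delta$, the answer is
$$\Theta\Big(\varepsilon^{-2}\big(d+\min\{r,\ d+\log\tfrac1\delta\}\log\tfrac d\delta\big)\Big)$$
with universal constants. Thus blocks of size about $d/\log(d/\delta)$ remove the logarithmic factor from the bound of Balabanov, Beaupère, Grigori and Lederer, with no change to their construction. When $r$ and $\log\frac1\delta$ are $o(d)$, we also find the exact leading constant. In this range the block SRHT needs asymptotically as many rows as a Gaussian matrix if and only if $r\log\frac d\delta=o(d)$.

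## 1 Introduction

Many randomized algorithms in linear algebra first compress their input with a random matrix and then solve a small problem. The number of rows of that matrix sets the size of the small problem and, on a distributed machine, the volume of communication. Accuracy is usually guaranteed through the following property.

**Definition 1.1.** Let $0<\varepsilon,\delta<1$ and $d\le n$. A random $\Omega\in\mathbb R^{l\times n}$ is an $(\varepsilon,\delta,d)$ oblivious subspace embedding (OSE) if every fixed $V\in\mathbb R^{n\times d}$ with orthonormal columns satisfies
$$\mathbb P\big(\|V^{\mathrm T}\Omega^{\mathrm T}\Omega V-I\|>\varepsilon\big)\le\delta .$$

Gaussian matrices need $l=O(\varepsilon^{-2}(d+\log\frac1\delta))$ rows but are costly to apply. The SRHT is fast, but it requires order $d\log d$ rows [2]. For the SRHT, Cohen, Nelson and Woodruff [3] proved the $n$-independent bound $O(\varepsilon^{-2}(d+\log\frac1{\varepsilon\delta})\log\frac d\delta)$.

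Balabanov, Beaupère, Grigori and Lederer [1] introduced the block SRHT, which is applied by local Hadamard transforms and one sum-reduction. Their main theorem states that it is an OSE when
$$n\ge l\ge3.7\,\varepsilon^{-2}\Big(\sqrt d+4\sqrt{\log\tfrac n\delta+6.3}\Big)^2\log\tfrac{5d}\delta. \tag{1.1}$$
This condition is the same for all block sizes, and we know of no later improvement for this distribution.

Recent work reaches the Gaussian order with other distributions. Martínez Aguilar and Grigori [4] replace the sampling step of the block SRHT by a sparse matrix with $\varepsilon^{-4}\,\mathrm{polylog}(\frac d{\varepsilon\delta})$ nonzeros per column. Yang [5] treats the SRHT with a second randomized Hadamard transform. Heidary [6] proves that SparseStack has the optimal dimension with $O(\varepsilon^{-1}\log\frac d\delta)$ nonzeros per column.

Section 2 recalls the block SRHT and states our results. Section 3 discusses the choice of block size and low-rank approximation. The main theorem is proved in Section 4, and its optimality in Section 5. Section 6 concludes.

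### Contributions

We replace (1.1) by an explicit condition that depends on the block size and not on $n$. It is optimal up to a universal factor in all parameters simultaneously. For blocks of size $o(d)$ it is optimal up to a factor $1+o(1)$, including the transition range $r\asymp d/\log d$. With a single block, it removes the term $\log\frac1\varepsilon$ from the bound of [3].

General universality bounds [8] have error terms with extra powers of $\log d$ and unspecified constants. Our main tool is instead an exponential trace inequality for matrices with independent rows of unequal covariance (Proposition 4.5), which has the exact large deviation exponent.

Several ingredients come from earlier work.

- Raising and lowering operators were used for matrix concentration in [6, 7]. Lemma 4.2 is close to the central estimate of [6].
- The extremal role of block diagonal matrices has a precedent, for independent entries, in [9].
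- The lower bounds use Tropp's coupon collector example [2], the sign alignment example of [10], and the spherical integral method of Guionnet and Husson [11].

## 2 The block SRHT and its embedding dimension

Let $n=pr$, where $r$ is a power of two, and let $H$ be the orthogonal $r\times r$ Walsh–Hadamard matrix. The block SRHT of [1] is
$$\Omega=[\Omega^{(1)}\ \cdots\ \Omega^{(p)}],\qquad \Omega^{(i)}=\sqrt{r/l}\;\widetilde D^{(i)}RHD^{(i)}. \tag{2.1}$$
Here $R$ samples $l$ of the $r$ coordinates uniformly with replacement and is shared by all blocks. The matrices $D^{(i)}$ and $\widetilde D^{(i)}$ are diagonal with Rademacher entries. All samples and signs are independent. The case $r=1$ is a Rademacher matrix, and $r=n$ is the SRHT.

For $0<u<v<1$, put
$$\eta=\frac{v-u}2,\qquad \alpha=\sqrt{\frac vu},\qquad \beta=\sqrt{\frac{1-u}{1-v}},\qquad \gamma=(1+\varepsilon)\eta+1-\alpha. \tag{2.2}$$
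For $\kappa,\tau\ge0$, define
$$L_\varepsilon(\kappa,\tau)=\inf\Big\{\frac{\kappa\log\beta+\tau}{\gamma}:\ 0<u<v<1,\ \gamma>0\Big\}.$$
This function is nondecreasing in each argument, homogeneous of degree one, and upper semicontinuous. Set
$$c_\varepsilon=(\sqrt{1+\varepsilon}-1)^2,\qquad h_\varepsilon=\tfrac12\big(3+\varepsilon-3(1+\varepsilon)^{1/3}\big),$$
so that $h_\varepsilon\le\varepsilon^2/6\le c_\varepsilon$. Lemma 4.1 shows that
$$\frac\kappa{c_\varepsilon}+\frac\tau{h_\varepsilon}\ \le\ L_\varepsilon(\kappa,\tau)\ \le\ \frac{(\sqrt\kappa+\sqrt{2\tau})^2}{c_\varepsilon},\qquad L_\varepsilon(0,\tau)=\frac\tau{h_\varepsilon}. \tag{2.3}$$

**Theorem 2.1 (Main Theorem).** *Let $0<\varepsilon,\delta<1$, $\Lambda=\log\frac{8d}\delta$ and $\kappa=(\sqrt d+3\sqrt\Lambda)^2$. The matrix (2.1) is an $(\varepsilon,\delta,d)$ OSE if*
$$l\ \ge\ \min\big\{L_\varepsilon(\kappa,r\Lambda),\ 3\varepsilon^{-2}\kappa\Lambda\big\}.$$
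*In particular, it suffices that*
$$l\ \ge\ \bigg(\frac{\sqrt d+(3+\sqrt{2r})\sqrt{\log(8d/\delta)}}{\sqrt{1+\varepsilon}-1}\bigg)^2 .$$

For $\delta\le\frac12$, the minimum is smaller than the threshold in (1.1), whatever the block size.

The next two theorems show that the main theorem is sharp. Let $l^*$ be the smallest $l$ for which (2.1) is an $(\varepsilon,\delta,d)$ OSE.

**Theorem 2.2 (Optimal order).** *For all $r$, all $n\ge\max\{d,2\}$, $0<\varepsilon<1$ and $0<\delta<\frac1{12}$,*
$$l^*\asymp\varepsilon^{-2}\Big(d+\min\{r,\ d+\log\tfrac1\delta\}\log\tfrac d\delta\Big),$$
*with universal implied constants.*

**Theorem 2.3 (Optimal constant).** *Fix $0<\varepsilon<1$ and let $d\to\infty$. Let $n,r,\delta$ vary subject to $n\ge d$, $r=o(d)$, $\delta<\frac1{12}$ and $\log\frac1\delta=o(d)$. Then*
$$l^*=(1+o(1))\,L_\varepsilon\big(d,\ r\log\tfrac d\delta\big).$$

Under these hypotheses, (2.3) shows that $l^*\sim d/c_\varepsilon$ if and only if $r\log\frac d\delta=o(d)$. This is the Gaussian value, determined by the limiting largest singular value $1+\sqrt{d/l}$. At the other end, $r\log\frac d\delta\gg d$ gives $l^*\sim h_\varepsilon^{-1}r\log\frac d\delta$.

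## 3 Choice of the block size and low-rank approximation

In [1], each processor holds one block. A processor can equally hold many short blocks and add their contributions locally, so that a single sum-reduction still suffices.

Take $\delta<\frac1{12}$, and let $r$ be the largest power of two not exceeding $1+d/\log\frac d\delta$. Then
$$l=O\big(\varepsilon^{-2}(d+\log\tfrac1\delta)\big)$$
rows suffice. Applying $\Omega$ to a vector takes $O(n\log(2r)+pl)=O(\varepsilon^{-2}n\log\frac d\delta)$ operations. The smaller sketch is therefore paid for by more local additions when $\varepsilon$ is small.

For example, let $n=2^{27}$, $d=10^4$, $\varepsilon=\frac12$ and $\delta=10^{-2}$. Condition (1.1) asks for about $3.4\cdot10^6$ rows. Theorem 2.1 with $r=128$ and $(u,v)=(0.78,0.91)$ asks for $4.4\cdot10^5$.

The gain carries over to the randomized SVD by a standard argument (compare [12]).

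**Corollary 3.1.** *Suppose (2.1) is a $(\frac12,\delta,d)$ OSE. Let $A$ have $n$ columns, let $A_d$ be its rank-$d$ truncated SVD, and let $\Pi$ be the orthogonal projector onto the range of $A\Omega^{\mathrm T}$. With probability at least $1-2\delta$,*
$$\|A-\Pi A\|_{\mathrm F}^2\le\Big(1+\frac{4d}{\delta l}\Big)\|A-A_d\|_{\mathrm F}^2 .$$

*Proof.* Let $V$ hold the leading $d$ right singular vectors, and put $E=A-A_d$ and $G=V^{\mathrm T}\Omega^{\mathrm T}\Omega V$. When $G\succeq\frac12I$, the approximation $A\Omega^{\mathrm T}\Omega VG^{-1}V^{\mathrm T}$ has squared error at most $\|E\|_{\mathrm F}^2+4\|E\Omega^{\mathrm T}\Omega V\|_{\mathrm F}^2$.

Each row of $\sqrt l\,\Omega$ is a Rademacher vector, and the rows are independent and isotropic given the $D^{(i)}$. Hence $\mathbb E\langle\Omega x,\Omega y\rangle^2\le\|x\|^2\|y\|^2/l$ for $x\perp y$. So $\mathbb E\|E\Omega^{\mathrm T}\Omega V\|_{\mathrm F}^2\le\frac dl\|E\|_{\mathrm F}^2$, and Markov's inequality applies. ∎

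For fixed $\delta$ and the above block size, the error factor $1+\varepsilon$ is thus reached with $O(d/\varepsilon)$ rows.

## 4 Proof of the main theorem

We begin with the plan. Matrix Chernoff bounds treat each row of $\Omega V$ as a single random object, which costs $d\log d$ rows. We first average over the signs $\widetilde D^{(i)}$ inside the rows. Only the conditional covariances are then left to a Chernoff bound, and they cost $r\log d$ rows.

Fix $V$ with orthonormal columns and row blocks $V^{(1)},\dots,V^{(p)}$. As in [1], let $U_k$ be the $p\times d$ matrix whose $i$-th row is the $k$-th row of $HD^{(i)}V^{(i)}$. Then
$$\sum_{k=1}^rU_k^{\mathrm T}U_k=I. \tag{4.1}$$
Let $k_1,\dots,k_l$ be the sampled indices and let $s_j=(\widetilde D^{(i)}_{jj})_{i\le p}$. We have
$$V^{\mathrm T}\Omega^{\mathrm T}\Omega V=\frac rl\sum_{j=1}^lU_{k_j}^{\mathrm T}s_js_j^{\mathrm T}U_{k_j}. \tag{4.2}$$

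We use three known results.

- **Quadratic forms** [13]. If $\xi$ is a Rademacher vector, $0\preceq\Sigma\preceq I$ and $\operatorname{tr}\Sigma=d$, then for $x\ge0$,
$$\mathbb P\big(\xi^{\mathrm T}\Sigma\xi>(\sqrt d+x)^2\big)\le e^{-x^2/2}. \tag{4.3}$$
- **Matrix Bernstein** [14]. Let $Y_j$ be independent centered symmetric $d\times d$ matrices with $\|Y_j\|\le b$ and $\|\sum\mathbb EY_j^2\|\le\sigma^2$. Then $\mathbb P(\|\sum Y_j\|\ge x)\le2d\exp\big(-\frac{x^2}{2(\sigma^2+bx/3)}\big)$.
- **Ahlswede–Winter** [15]. For independent symmetric $d\times d$ matrices, $\mathbb E\operatorname{tr}e^{\sum Y_j}\le d\prod_j\|\mathbb Ee^{Y_j}\|$.

**Lemma 4.1.** *The relations (2.3) hold.*

*Proof.* We have $\alpha-1\ge\log\alpha$, and $(1+\varepsilon-\frac1w)(1-w)\le c_\varepsilon$ for $0<w<1$. Therefore
$$\gamma\le\tfrac12\int_u^v\big(1+\varepsilon-\tfrac1w\big)\,dw\le c_\varepsilon\log\beta .$$
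Also $\eta=\frac v2(1-\alpha^{-2})$. Hence $\sup\gamma=h_\varepsilon$, approached with $\alpha^3=1+\varepsilon$ and $v\to1$. This gives the lower bound and the value of $L_\varepsilon(0,\tau)$.

For the upper bound, monotonicity lets us assume $\kappa,\tau>0$. Let $\ell$ be the claimed bound and $x=(1+\varepsilon)\ell$, so that $\sqrt x=\sqrt\ell+\sqrt\kappa+\sqrt{2\tau}$. Choose $u=\sqrt{\ell/x}$ and $1-v=\sqrt{\kappa/x}$. Since $\alpha-1\le\eta/u$ and $\log\beta\le\eta/(1-v)$,
$$\ell\gamma-\kappa\log\beta\ \ge\ \eta\Big(x-\frac\ell u-\frac\kappa{1-v}\Big)=\tau.\qquad∎$$

### 4.1 An exponential trace inequality

In this subsection $B_1,\dots,B_l$ are fixed $p\times d$ matrices with $\|B_j\|\le1$ and $\|B_j\|_{\mathrm F}^2\le\nu$. The $s_j$ are independent Rademacher vectors, and
$$W=\sum_jB_j^{\mathrm T}s_js_j^{\mathrm T}B_j,\qquad M=\mathbb EW=\sum_jB_j^{\mathrm T}B_j .$$
The numbers $\eta,\alpha,\beta$ are given by (2.2), for arbitrary $0<u<v<1$.

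Let $\mathcal F$ be the real $L^2$ space of the signs. Multilinear monomials form an orthonormal basis of it. For a Euclidean space $E$, we view $E\otimes\mathcal F$ as the space of $E$-valued functions of the signs.

Let $\mathcal N$ multiply each monomial by its degree. For $\omega=(j,i)$, let $\partial_\omega$ delete the factor $s_\omega$ from a monomial that contains it, and send every other monomial to zero. Multiplication by $s_\omega$ is $\partial_\omega+\partial_\omega^*$, and
$$\mathcal N=\sum_\omega\partial_\omega^*\partial_\omega,\qquad 
\partial_\omega\partial_{\omega'}^*=\partial_{\omega'}^*\partial_\omega+\mathbf 1_{\omega=\omega'}(I-2\partial_\omega^*\partial_\omega). \tag{4.4}$$

Write $b_{ji}^{\mathrm T}$ for the rows of $B_j$. Define $\mathcal C,\mathcal A:\mathbb R^d\otimes\mathcal F\to\mathbb R^l\otimes\mathcal F$ by
$$(\mathcal Cf)_j=\sum_i\partial_{ji}^*\,b_{ji}^{\mathrm T}f,\qquad(\mathcal Af)_j=\sum_i\partial_{ji}\,b_{ji}^{\mathrm T}f .$$
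They raise and lower the degree by one, respectively. Multiplication by $W$ is $(\mathcal C+\mathcal A)^*(\mathcal C+\mathcal A)$.

**Lemma 4.2.** *We have $-\mathcal N\preceq\mathcal C^*\mathcal C-M\preceq\mathcal N$ and $\mathcal A^*\mathcal A\preceq\nu+\mathcal N$.*

*Proof.* By (4.4),
$$\|\mathcal Cf\|^2-\langle f,Mf\rangle=\sum_{j,i,i'}(1-2\cdot\mathbf 1_{i=i'})\big\langle b_{ji}^{\mathrm T}\partial_{ji'}f,\ b_{ji'}^{\mathrm T}\partial_{ji}f\big\rangle .$$
By Cauchy–Schwarz, the absolute value of this sum is at most $\sum_{j,i'}\|B_j\partial_{ji'}f\|^2\le\langle f,\mathcal Nf\rangle$.

For $g\in\mathbb R^l\otimes\mathcal F$, put $G_{jj'}=(\partial_{ji}g_{j'})_{i\le p}$. We expand $\mathcal A^*g=\sum_{j,i}b_{ji}\partial_{ji}^*g_j$, use (4.4), and drop the nonpositive term. This gives
$$\|\mathcal A^*g\|^2\le\sum_j\|B_j\|_{\mathrm F}^2\|g_j\|^2+\sum_{j,j'}\big\langle B_j^{\mathrm T}G_{jj'},B_{j'}^{\mathrm T}G_{j'j}\big\rangle
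\le\nu\|g\|^2+\sum_{j,j'}\|G_{jj'}\|^2 .$$
The last sum is $\langle g,\mathcal Ng\rangle$. Thus $\mathcal A^*$ has squared norm at most $\nu+k-1$ from degree $k-1$ to degree $k$. The same bound holds for $\mathcal A$ on degree $k\ge1$, and $\mathcal A$ vanishes on degree zero. Since $\mathcal A^*\mathcal A$ preserves degrees, the claim follows. ∎

The next lemma turns such inequalities into a bound on an exponential moment.

**Lemma 4.3.** *Let $\mathcal C,\mathcal A:E\otimes\mathcal F\to E'\otimes\mathcal F$ be any operators that respectively raise and lower the degree by one. Suppose that, for some $\lambda,\Delta,\nu\ge0$,*
$$\pm(\mathcal C^*\mathcal C-\lambda)\preceq\Delta+\mathcal N,\qquad\mathcal A^*\mathcal A\preceq\nu+\mathcal N .$$
*Let $\mathcal X=(\mathcal C+\mathcal A)^*(\mathcal C+\mathcal A)-\lambda$. Then every unit vector $f$ of degree zero satisfies*
$$\langle f,\cosh(\eta\mathcal X)f\rangle\le e^{-\eta\lambda}\alpha^{\lambda+\Delta}\beta^{\nu}.$$

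*Proof.* Put $\rho_k=\lambda+\Delta+2k$ and $\sigma_k=\nu+2k$. On the subspaces of degrees $0,2,4,\dots$, the operator $\mathcal X$ is block tridiagonal. Its diagonal block on degree $2k$ has norm at most $\rho_k+\sigma_k-\lambda$. Its block $\mathcal A^*\mathcal C$ from degree $2k$ to degree $2k+2$ has norm at most $\sqrt{\rho_k\sigma_{k+1}}$.

Let $K$ be the finite tridiagonal matrix, indexed by the same values of $k$, with
$$K_{kk}=\rho_k+\sigma_k,\qquad K_{k,k+1}=\rho_k,\qquad K_{k,k-1}=\sigma_k .$$
Expand $\langle f,\mathcal X^qf\rangle$ over paths from $0$ to $0$. Such a path crosses each edge equally often in both directions. Hence $|\langle f,\mathcal X^qf\rangle|\le[(K-\lambda I)^q]_{00}$ for all $q\ge0$, and
$$\langle f,\cosh(\eta\mathcal X)f\rangle\le e^{-\eta\lambda}[e^{\eta K}]_{00}.$$

For $0<w<1$, let $\phi_k(w)=w^{-\rho_k/2}(1-w)^{\sigma_k/2}$. Since $\phi_{k+1}/\phi_k=(1-w)/w$,
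$$(K\phi)_k\le\Big(\frac{\rho_k}w+\frac{\sigma_k}{1-w}\Big)\phi_k=-2\phi_k' .$$
The entries of $K$ are nonnegative, so $e^{(w-u)K/2}\phi(w)$ is entrywise nonincreasing on $[u,v]$. Thus $e^{\eta K}\phi(v)\le\phi(u)$. It follows that $[e^{\eta K}]_{00}\le\phi_0(u)/\phi_0(v)=\alpha^{\lambda+\Delta}\beta^\nu$. ∎

A direct application would charge every direction for the worst eigenvalue of $M$. We avoid this by introducing the directions one at a time.

**Lemma 4.4.** *Let $X$ be a symmetric matrix with leading principal $h\times h$ submatrices $X_h$. Then*
$$\operatorname{tr}\cosh(\eta X)\le(1+3\eta\|X\|)\sum_h[\cosh(\eta X_h)]_{hh}.$$

*Proof.* Let $\varphi(x)=\cosh(\eta x)$. Convexity of $\operatorname{tr}\varphi$, applied to $X_h$ and $X_{h-1}\oplus0$, gives
$$\operatorname{tr}\varphi(X_h)-\operatorname{tr}\varphi(X_{h-1})-1\le2[X_h\varphi'(X_h)]_{hh}-X_{hh}[\varphi'(X_h)]_{hh}.$$
Since $|\varphi'|\le\eta\varphi$, the right side is at most $3\eta\|X\|[\varphi(X_h)]_{hh}$. Use $1\le[\varphi(X_h)]_{hh}$ and sum over $h$. ∎

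The factor $1+3\eta\|X\|$ is removed by the classical tensor power trick.

**Proposition 4.5.** *Let $\mu_1,\dots,\mu_d$ be the eigenvalues of $M$. For every $\lambda\ge0$ and either choice of sign,*
$$\mathbb E\operatorname{tr}e^{\pm\eta(W-\lambda I)}\le e^{-\eta\lambda}\beta^\nu\sum_{i=1}^d\alpha^{\lambda+|\mu_i-\lambda|}.$$

*Proof.* Take $T$ independent copies of the signs, and let $E=(\mathbb R^d)^{\otimes T}$. A subscript $t$ means that an operator acts on the $t$-th factor of $(\mathbb R^d\otimes\mathcal F)^{\otimes T}$. Put
$$\widehat X=\sum_t(W_t-\lambda I),\quad \widehat M=\sum_tM_t,\quad \widehat{\mathcal C}f=(\mathcal C_tf)_{t\le T},\quad \widehat{\mathcal A}f=(\mathcal A_tf)_{t\le T}.$$
Multiplication by $\widehat X$ is $(\widehat{\mathcal C}+\widehat{\mathcal A})^*(\widehat{\mathcal C}+\widehat{\mathcal A})-T\lambda$. Summing Lemma 4.2 over $t$ gives
$$\pm(\widehat{\mathcal C}^*\widehat{\mathcal C}-\widehat M)\preceq\widehat{\mathcal N},\qquad\widehat{\mathcal A}^*\widehat{\mathcal A}\preceq T\nu+\widehat{\mathcal N},$$
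where $\widehat{\mathcal N}$ is the total degree.

Order an orthonormal eigenbasis of $\widehat M$ so that the distances $\Delta_h$ of the eigenvalues from $T\lambda$ are nondecreasing. Restrict $\widehat{\mathcal C}$ and $\widehat{\mathcal A}$ to functions with values in the span of the first $h$ basis vectors. The restrictions satisfy the hypotheses of Lemma 4.3 with parameters $(T\lambda,\Delta_h,T\nu)$. The corresponding $\mathcal X$ is multiplication by the principal submatrix $\widehat X_h$. Hence
$$\mathbb E[\cosh(\eta\widehat X_h)]_{hh}\le(e^{-\eta\lambda}\alpha^\lambda\beta^\nu)^T\alpha^{\Delta_h}.$$

The eigenvalues of $\widehat M$ are the sums $\mu_{i_1}+\dots+\mu_{i_T}$, so $\sum_h\alpha^{\Delta_h}\le(\sum_i\alpha^{|\mu_i-\lambda|})^T$. Also $\|\widehat X\|\le Tx_0$, where $x_0$ is the maximum of $\|W-\lambda I\|$ over the finitely many sign patterns. Independence and Lemma 4.4 now give
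$$\big(\mathbb E\operatorname{tr}e^{\pm\eta(W-\lambda I)}\big)^T=\mathbb E\operatorname{tr}e^{\pm\eta\widehat X}\le2(1+3\eta Tx_0)\Big(e^{-\eta\lambda}\beta^\nu\sum_i\alpha^{\lambda+|\mu_i-\lambda|}\Big)^T.$$
Take $T$-th roots and let $T\to\infty$. ∎

### 4.2 The two sufficient conditions

Write $D$ for the collection of all $D^{(i)}$. Since $\Lambda\ge\log8$, we have $\kappa\le14d\Lambda$. For $x=3\sqrt\Lambda$, the threshold in (4.3) is $\kappa$ and the probability bound is $e^{-9\Lambda/2}$.

**Proposition 4.6.** *If $r\le\kappa$ and $l\ge L_\varepsilon(\kappa,r\Lambda)$, then $\Omega$ is an $(\varepsilon,\delta,d)$ OSE.*

*Proof.* For each $k$, the variable $r\|U_k\|_{\mathrm F}^2$ has the law of $\xi^{\mathrm T}\Sigma\xi$, where $\Sigma$ is block diagonal with blocks $V^{(i)}V^{(i)\mathrm T}$. By (4.3), we have $\max_k\|U_k\|_{\mathrm F}^2\le\kappa/r$ except with probability
$$re^{-9\Lambda/2}\le14d\Lambda e^{-9\Lambda/2}\le\delta/2 .$$
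Condition on a $D$ for which this bound holds.

Put $B_j=U_{k_j}$, $\nu=\kappa/r$ and $\lambda=l/r$. The matrix (4.2) is then $W/\lambda$. By (4.1), the summands of $M$ are independent, lie between $0$ and $I$, and have mean $I/r$. The Ahlswede–Winter bound and convexity of the exponential give
$$\mathbb E\operatorname{tr}e^{tM}\le d\exp\big(\lambda(e^t-1)\big)\qquad(t\in\mathbb R).$$
Take $t=\log\alpha>0$. Since $2t+e^{-t}\le e^t$,
$$\mathbb E\sum_i\alpha^{\lambda+|\mu_i-\lambda|}\le\mathbb E\operatorname{tr}e^{tM}+e^{2t\lambda}\,\mathbb E\operatorname{tr}e^{-tM}\le2d\,e^{\lambda(\alpha-1)}.$$
Apply Proposition 4.5 conditionally on $R$, with both signs. Markov's inequality yields
$$\mathbb P\big(\|W-\lambda I\|>\varepsilon\lambda\ \big|\ D\big)\le4d\exp\Big(-\frac{l\gamma-\kappa\log\beta}r\Big).$$
Since $\gamma\le1$, passing to the infimum that defines $L_\varepsilon$ bounds this probability by $4de^{-\Lambda}=\delta/2$. ∎

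For large blocks we truncate long rows. Centering the discarded part avoids any logarithm of $n$ or $1/\varepsilon$.

**Proposition 4.7.** *If $l\ge3\varepsilon^{-2}\kappa\Lambda$, then $\Omega$ is an $(\varepsilon,\delta,d)$ OSE.*

*Proof.* Let $y_j^{\mathrm T}$ be the rows of $\sqrt l\,\Omega V$. Given $D$, they are independent with $\mathbb E[y_jy_j^{\mathrm T}\mid D]=I$. Put $Y_j=y_jy_j^{\mathrm T}\mathbf 1_{\|y_j\|^2\le\kappa}$ and $Y_j'=y_jy_j^{\mathrm T}-Y_j$. Then $V^{\mathrm T}\Omega^{\mathrm T}\Omega V-I=X+X'$, where
$$X=\frac1l\sum_j\big(Y_j-\mathbb E[Y_j\mid D]\big),\qquad X'=\frac1l\sum_j\big(Y_j'-\mathbb E[Y_j'\mid D]\big).$$
Matrix Bernstein, applied given $D$ with $b=\kappa$ and $\sigma^2=l\kappa$, shows that
$$\mathbb P(\|X\|>0.95\varepsilon)\le2d\,e^{-\varepsilon^2l/(3\kappa)}\le\delta/4 .$$

Unconditionally, $y_j$ has the law of $V^{\mathrm T}\xi$. By (4.3), together with $3\sqrt\Lambda\ge4$ and $\sqrt\kappa\ge5$,
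$$\mathbb E\|y_j\|^4\mathbf 1_{\|y_j\|^2>\kappa}\le e^{-9\Lambda/2}\Big(\kappa^2+\int_0^\infty4(\sqrt\kappa+w)^3e^{-4w}dw\Big)\le\tfrac32\kappa^2e^{-9\Lambda/2}.$$
The summands of $X'$ are conditionally independent and centered. So $\mathbb E\|X'\|_{\mathrm F}^2\le\frac3{2l}\kappa^2e^{-9\Lambda/2}$, and
$$\mathbb P(\|X'\|>0.05\varepsilon)\le\frac{200\kappa}{\Lambda}e^{-9\Lambda/2}\le2800\cdot8^{-9/2}\,\delta\le\delta/4.\qquad∎$$

These propositions prove Theorem 2.1 when $r\le\kappa$. If $r>\kappa$, then (2.3) gives $L_\varepsilon(\kappa,r\Lambda)\ge6\varepsilon^{-2}\kappa\Lambda$, so Proposition 4.7 suffices. The explicit condition in the theorem follows from (2.3). ∎

## 5 Proof of optimality

Multinomial counts $m_1,\dots,m_k$ are negatively associated [16]. In particular, $\mathbb E\prod_i\varphi(m_i)\le\prod_i\mathbb E\varphi(m_i)$ for every nonnegative monotone $\varphi$.

We use this as follows. Suppose the embedding fails whenever one of $k$ equally likely cells is bad. Suppose also that, given the counts, the cells are bad independently, with a probability that is a common monotone function of the cell's count. If each cell is bad with probability $\pi$, the OSE property gives $1-\delta\le(1-\pi)^k$. For $\delta\le\frac12$, this implies
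$$k\pi\le2\delta. \tag{5.1}$$

### 5.1 The order of magnitude

**Lemma 5.1.** *If $Z\sim\mathrm{Bin}(l,1/k)$ with $k\ge2$, and $0<\varepsilon<1$, then $\mathbb P(kZ/l<1-\varepsilon)\ge\exp(-6-4\varepsilon^2l/k)$.*

*Proof.* Let $\vartheta=\min\{1,\varepsilon+\sqrt{k/l}\}$ and $Q=\mathrm{Bin}(l,(1-\vartheta)/k)$. The event has $Q$-probability at least $\frac12$. This is trivial if $\vartheta=1$ and follows from Cantelli's inequality otherwise. Moreover,
$$\mathbb E\Big(\frac{dQ}{d\mathbb P}\Big)^2=\Big(1+\frac{\vartheta^2}{k-1}\Big)^l\le e^{4+4\varepsilon^2l/k}.$$
Cauchy–Schwarz completes the proof. ∎

*Proof of Theorem 2.2.* The upper bound follows from Theorem 2.1. For the lower bound, suppose that $\Omega$ is an OSE, and put $\ell=\varepsilon^2l$ and $t=\log\frac1\delta$. The symbol $\lesssim$ hides universal constants.

*Step 1: $d+t\lesssim\ell$.* The matrix $\Omega^{\mathrm T}\Omega-I$ has zero diagonal. Each other entry is distributed as an average of $l$ independent signs.

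For $d\ge2$, let $F$ be the squared Frobenius norm of its leading $d\times d$ submatrix. Then $\mathbb EF=d(d-1)/l$, and Minkowski's inequality gives $\mathbb EF^2\le3(\mathbb EF)^2$. By Paley–Zygmund, $F\ge\frac12\mathbb EF$ with probability at least $\frac1{12}$. A successful embedding of the first $d$ coordinates has $F\le d\varepsilon^2$. Hence $\ell\ge(d-1)/2$.

The distortion of the vector $(e_1+e_2)/\sqrt2$ is the $(1,2)$ entry. The same argument applied to this entry gives $\ell\ge\frac12$. Lemma 5.1 with $k=2$ gives $t\le6+2\ell$. This proves Step 1.

For the next two steps, let $2\le k\le r$ be a power of two. The first $k$ columns of $H$ consist of $r/k$ stacked copies of $\sqrt{k/r}\,H_k$, where $H_k$ is the orthogonal Walsh–Hadamard matrix of order $k$. For $x$ supported on the first $k$ coordinates,
$$\|\Omega x\|^2=\frac kl\sum_{i=1}^km_i\,(H_kD_kx)_i^2 . \tag{5.2}$$
Here $D_k$ holds the first $k$ signs of $D^{(1)}$, and $(m_i)$ is a uniform multinomial vector independent of $D_k$.

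*Step 2: $\min\{r,d\}\log\frac d\delta\lesssim\ell$.* Let $k$ be the largest power of two not exceeding $\min\{r,d\}$. If $k\ge2$, then by (5.2) the embedding fails when some $km_i/l<1-\varepsilon$. Lemma 5.1 and (5.1) give
$$k\log\tfrac k\delta\le7k+4\ell\lesssim\ell .$$
For $k=1$, the bound $k\log\frac k\delta\lesssim\ell$ is in Step 1. Adding $k\log\frac dk\le d$ proves the claim.

*Step 3: $\min\{r,t\}\,t\lesssim\ell$.* Let $k$ be the largest power of two not exceeding $\min\{r,t\}$. By Step 1, we may assume $k\ge2$. Take $x=k^{-1/2}(e_1+\dots+e_k)$. With probability $2^{-k}$ we have $D_k=I$, and then $\|\Omega x\|^2=km_1/l$. Lemma 5.1 gives $t\le k\log2+6+4\ell/k$. Therefore $(1-\log2)kt\le6t+4\ell\lesssim\ell$.

If $t\le d$, Steps 1 and 2 prove the theorem. If $t>d$, then $\log\frac d\delta\le2t$, and Steps 1 and 3 prove it. ∎

### 5.2 The leading constant

For $\mu>0$ and $a\ge0$, put
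$$\psi(w)=\frac\mu w+\frac a{1-w},\qquad J_{\mu,a}(z)=\frac12\int_0^1(z-\psi(w))_+\,dw .$$
The infimum of $\psi$ on $(0,1)$ is $z_0=(\sqrt\mu+\sqrt a)^2$. For $z>z_0$, write $\{\psi<z\}=(u_z,v_z)$. If $a=0$, then $v_z=1$.

For $a>0$, the next lemma is the large deviation lower bound of Guionnet and Husson [11]. We include a proof by their method, which also covers $a=0$. It uses two more known facts.

- **Rademacher tail bound** [2]. A convex $b$-Lipschitz function of independent signs exceeds its mean by $bx$ with probability at most $e^{-x^2/8}$.
- **Marchenko–Pastur theorem** [17]. In the setting of the lemma, with $a>0$, the spectral distribution of $S^{\mathrm T}S/\lambda$ converges in probability to a law $\varrho$ with right endpoint $z_0$. For $z>z_0$, it satisfies $a\int(z-t)^{-1}d\varrho(t)=1-v_z$.

**Lemma 5.2.** *Let $S$ be an $m\times N$ Rademacher matrix, where $\lambda,N\to\infty$, $m/\lambda\to\mu$ and $N/\lambda\to a$. Put $\zeta=\|S\|^2/\lambda$. For every fixed $z$,*
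$$\mathbb P(\zeta>z)\ge\exp\big(-\lambda J_{\mu,a}(z)-o(\lambda)\big).$$
*If $z<z_0$, then $\mathbb P(\zeta>z)\to1$.*

*Proof.* The last claim follows from the Marchenko–Pastur theorem if $a>0$, and from $\zeta\ge m/\lambda$ if $a=0$.

Write $J=J_{\mu,a}$. Proposition 4.5 with $B_j=I_N$ gives $\mathbb E\operatorname{tr}e^{\eta S^{\mathrm T}S}\le N\alpha^m\beta^N$. Optimizing over $u,v$ in Markov's inequality yields, for every fixed $z$,
$$\mathbb P(\zeta>z)\le e^{-\lambda J(z)+o(\lambda)}. \tag{5.3}$$

Fix $x>z_0$, and put $u=u_x$ and $\theta=1-u$. With $y$ uniform on the unit sphere of $\mathbb R^N$, define
$$Y=u^{m/2}\,\mathbb E_y\exp\big(\tfrac\theta2\|Sy\|^2\big).$$

*The mean of $Y$.* With probability tending to one, $\|y\|_\infty\le N^{-1/3}$. Uniformly over such $y$, the central limit theorem and Fatou's lemma give $\mathbb Ee^{\theta\langle s,y\rangle^2/2}\ge u^{-1/2}(1-o(1))$ for a Rademacher vector $s$. Hence $\mathbb EY\ge e^{-o(\lambda)}$.

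For fixed $1<q<1/\theta$, Jensen's inequality and the subgaussian bound give $\mathbb EY^q\le(1-q\theta)^{-m/2}$. By Hölder's inequality, there is a constant $K_0$ such that any event of probability at most $e^{-K_0\lambda}$ contributes at most $e^{-\lambda}$ to $\mathbb EY$. Call such events negligible. By (5.3), the event $\{\zeta>K\}$ is negligible for a large constant $K$.

*A pointwise bound.* Fix $z_0<z'<z$. We claim that, outside a negligible event,
$$\zeta\le z'\ \Longrightarrow\ Y\le e^{\lambda\Phi(z)+o(\lambda)},\qquad\text{where }\Phi(z)=\frac12\int_u^{v_z}(z-\psi(w))\,dw. \tag{5.4}$$
For $a=0$, this follows from $Y\le u^{m/2}e^{\theta\lambda z/2}$.

Let $a>0$ and $G=zI-S^{\mathrm T}S/\lambda$, which is positive definite when $\zeta\le z'$. We use $e^{-ct}\le(N/(2ect))^{N/2}$ for $c,t>0$, and the identity $\mathbb E_y(y^{\mathrm T}Gy)^{-N/2}=(\det G)^{-1/2}$. They give
$$Y\le u^{m/2}e^{\theta\lambda z/2}\Big(\frac N{e\theta\lambda}\Big)^{N/2}(\det G)^{-1/2}. \tag{5.5}$$
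Extend $\sigma\mapsto-\log(z-\sigma^2)$ from $[-\sqrt{z'},\sqrt{z'}]$ by its tangent lines. The extension is even, convex and Lipschitz. Its sum over the $N$ singular values of $S/\sqrt\lambda$ is therefore a convex, $O(1)$-Lipschitz function of $S$, equal to $-\log\det G$ when $\zeta\le z'$. It exceeds its mean by $\lambda^{3/4}$ only on a negligible event.

By the Marchenko–Pastur theorem, this mean is $-\lambda a\int\log(z-t)\,d\varrho(t)+o(\lambda)$. Uniform integrability holds because the squared singular values have average $m/\lambda$. Finally,
$$a\int\log(z-t)\,d\varrho(t)=(1-v_z)z+a\log\frac a{e(1-v_z)}+\mu\log v_z,$$
since both sides have derivative $1-v_z$ and equal $a\log z+o(1)$ at infinity. Substitution in (5.5) proves (5.4).

*Localization.* The difference $J(z)-\Phi(z)=\frac12\int_{u_z}^u(z-\psi(w))\,dw$ extends continuously to $[z_0,\infty)$. It is positive except at $z=x$.

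Let $\mathcal U\subset(z_0,\infty)$ be a bounded open interval around $x$, and put $z_i=z_0+ih$. Cover $[0,K]$ by $[0,z_1]$ and finitely many intervals $(z_i,z_{i+1}]$ with $i\ge1$. By (5.3) and (5.4), up to a negligible event, the values of $\zeta$ in the $i$-th interval contribute at most
$$\exp\big(\lambda(\Phi(z_{i+2})-J(z_i))+o(\lambda)\big)$$
to $\mathbb EY$. For small $h$, this is exponentially small for every interval not contained in $\mathcal U$. Since $\mathbb EY\ge e^{-o(\lambda)}$ and $\Phi\le J$, (5.4) now forces
$$\mathbb P(\zeta\in\mathcal U)\ge\exp\big(-\lambda J(\sup\mathcal U+h)-o(\lambda)\big).$$
For a given threshold $z$, choose $\mathcal U$ just to the right of $\max\{z,z_0\}$ and take $h$ small. Continuity of $J$ completes the proof. ∎

*Proof of Theorem 2.3.* Put $\tau=r\log\frac d\delta$. Since $\kappa\sim d$ and $r\Lambda\sim\tau$, Theorem 2.1 gives $l^*\le(1+o(1))L_\varepsilon(d,\tau)$.

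For the converse, take $l=l^*$. By Theorem 2.2, $l\asymp d+\tau$. After passing to a subsequence, we may assume that $d/l\to a$ and $\tau/l\to b$. By homogeneity and upper semicontinuity, it suffices to prove $L_\varepsilon(a,b)\le1$.

Let $N=\lfloor d/r\rfloor$ and $\lambda=l/r$. Both tend to infinity, and $N/\lambda\to a$. Consider the coordinates of the first $N$ blocks, which span a space of dimension at most $d$. After the orthogonal changes of variables $HD^{(i)}$ and a permutation, the Gram matrix of $\Omega$ on this space is
$$\lambda^{-1}\bigoplus_{k=1}^rS_k^{\mathrm T}S_k .$$
Here $m_k$ is the number of times that index $k$ is sampled. Given these counts, the $S_k$ are independent $m_k\times N$ Rademacher matrices. Call cell $k$ bad if $\|S_k\|^2>(1+\varepsilon)\lambda$.

Some count is at least $\lceil\lambda\rceil$. The last claim of Lemma 5.2 therefore forces $(1+\sqrt a)^2\le1+\varepsilon$. If $b=0$, then $L_\varepsilon(a,0)=a/c_\varepsilon\le1$, as required.

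Suppose $b>0$. Since $\log\frac d\delta=o(d)$, we have $r\to\infty$. Since $r\log\frac dr=o(d)$, we also have $\lambda^{-1}\log\frac r\delta\to b$. For fixed $\mu\ge1$, Stirling's formula gives
$$\mathbb P\big(m_1=\lceil\mu\lambda\rceil\big)=\exp\big(-\lambda(\mu\log\mu-\mu+1)+o(\lambda)\big).$$
Lemma 5.2 and (5.1) now imply
$$b\le\mu\log\mu-\mu+1+J_{\mu,a}(1+\varepsilon)\qquad\text{for all }\mu\ge1. \tag{5.6}$$

Taking $\mu=1$ shows that $J_{1,a}(1+\varepsilon)>0$, so $\bar\mu:=(\sqrt{1+\varepsilon}-\sqrt a)^2>1$. For $1\le\mu<\bar\mu$, let $(u,v)$ be the interval $\{\psi<1+\varepsilon\}$. The quantity $\alpha=\sqrt{v/u}$ is continuous in $\mu$. It exceeds $1$ at $\mu=1$ and tends to $1$ as $\mu\to\bar\mu$. Hence $\alpha=\mu$ for some $\mu$. For this value,
$$J_{\mu,a}(1+\varepsilon)=(1+\varepsilon)\eta-\mu\log\mu-a\log\beta,$$
and (5.6) becomes $a\log\beta+b\le\gamma$. Thus $L_\varepsilon(a,b)\le1$. If $a=0$, then $v=1$ and the term $a\log\beta$ is absent. The same conclusion follows by letting $v\uparrow1$ in the definition of $L_\varepsilon$. ∎

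## 6 Conclusion

For blocks shorter than $d$, the logarithm in the embedding dimension of the block SRHT multiplies the block size rather than the subspace dimension. Blocks of size $d/\log\frac d\delta$ give the Gaussian order, and asymptotically smaller blocks give the Gaussian constant.

The required number of rows is now known up to a universal factor for every block size. It is known to first order when $r$ and $\log\frac1\delta$ are $o(d)$. The leading constant outside this range is not determined here. All statements concern sampling with replacement, as in [1].
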